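# Adversarial Bandit Optimization under Best-of-Two Probing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial bandit problems in which the learner probes two actions per round, pays the smaller of their losses, and observes only the difference of these losses. Performance is measured by the weak regret, which compares the total payment with the loss of the best fixed action. Probing was known to break the $\sqrt T$ barrier under full information and for stochastic arms, while the adversarial bandit case was left open. We show that the weak regret is at most polylogarithmic in the horizon $T$ for three basic loss classes. For $n$ arms, the minimax weak regret is $\Theta(n)$. For linear losses on an arbitrary compact set in $\mathbb R^d$, an explicit algorithm achieves $O(d^2\log T)$, and $\Omega(d^2)$ is unavoidable. For arbitrary bounded convex losses, without smoothness or strong convexity, we prove the bound $O(d^3\log^4(dT))$. If the learner instead sees only the better action and its loss, the weak regret is $\Omega(\sqrt T)$ already for three arms.

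## 1 Introduction

In an *adversarial bandit* problem, a learner repeatedly chooses an action and sees the loss of that action alone, while the loss functions change arbitrarily between rounds. For finitely many arms, for linear losses and for convex losses, the optimal regret grows like $\sqrt T$. This rate persists if the learner evaluates two actions per round and pays their average. It even persists if the whole loss function is revealed after each round.

In many applications, the learner can try two alternatives and keep the better one. A request can be sent along two routes, or two configurations of a solver can be run on the same instance. The natural cost is then the smaller of the two losses. Following the literature on dueling bandits, we call the resulting performance measure the *weak regret*.

Bhaskara et al. (2023) showed that such probing gives horizon-independent regret in online linear optimization, provided that the entire loss function is revealed afterwards. Their bandit results require stochastic losses. They obtain $O(n^2)$ regret with three probes for $n$ independent arms, and a bound growing like $T^{1/3}$ with four probes for correlated arms. They leave open whether probing helps against an adversary under bandit feedback.

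### Our Contributions

**(1). Near-optimal algorithms for arms and linear losses:** Two probes give weak regret at most $32n$ for $n$ adversarial arms. For adversarial linear losses on any compact subset of $\mathbb R^d$, they give at most $16d^2\log T+1$.

**(2). Polylogarithmic weak regret for all convex losses:** Our main result is the bound $O(d^3\log^4(dT))$ for bounded convex losses on a convex body. To our knowledge, all earlier guarantees for this class with two evaluations per round grow at least like $\sqrt T$. The proof is information-theoretic and does not yield an efficient algorithm.

**(3). Lower bounds:** The bound for arms is optimal up to a constant, and the bound for linear losses is optimal up to the factor $\log T$. On convex bodies we prove $\Omega(d^2/\log d)$. We also show that some information about the discarded action's loss is necessary.

**Outline.** Section 2 describes probing and the loss classes. Section 3 gives the learning problem, the lower bounds, the algorithms and their guarantees. Related work follows in Section 4 and open questions in Section 5. The proofs are in the appendix.

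**Notation.** We write $[n]=\{1,\dots,n\}$, $r_+=\max\{r,0\}$ and $\|x\|_\Sigma^2=x^\top\Sigma x$. The Euclidean unit ball is $\mathcal B$. Logarithms are natural. Relative entropy and mutual information are denoted by $\mathrm{KL}$ and $I$.

## 2 Best-of-Two Probing

Let $\mathcal A$ be a set of actions and $f:\mathcal A\to[0,1]$ a loss function. Probing the pair $(x,y)$ reveals the *contrast* $f(y)-f(x)$ and costs

$$\min\{f(x),f(y)\}=f(x)-\big(f(x)-f(y)\big)_+ .\tag{1}$$

**Leader and Challenger.** We call $x$ the *leader* and $y$ the *challenger*. By (1), a bad challenger costs nothing, so the challenger can be chosen for exploration. A challenger that sometimes beats the leader earns a discount.

To quantify the discount, define the *spread* of $f$ under a distribution $p$ by
$$V(f,p)=\mathbb E_{x,x'\sim p}|f(x)-f(x')|,$$
where $x,x'$ are independent. If $x\sim p$ and $y\sim\pi$ are independent and $\pi\ge p/2$, then (1) and symmetry give

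$$\mathbb E\min\{f(x),f(y)\}\le \mathbb E_{x\sim p}f(x)-\tfrac14V(f,p).\tag{2}$$

In all our upper bounds, the discount pays for the noise in the observed contrast.

**Examples.** We treat three classes of losses.

- *Arms:* $\mathcal A=[n]$ and $f$ is arbitrary.
- *Linear losses:* $\mathcal A\subset\mathbb R^d$ is compact, possibly finite, and $f(a)=c+\langle\ell,a\rangle$. This includes paths, matchings and other combinatorial action sets.
- *Convex losses:* $\mathcal A\subset\mathbb R^d$ is a convex body and $f$ is convex.

## 3 Adversarial Bandits with Two Probes

### 3.1 Problem Setting

The learner knows $\mathcal A$, the loss class and the horizon $T\ge2$. An adversary fixes losses $f_1,\dots,f_T:\mathcal A\to[0,1]$ from the class. In round $t$, the learner chooses $(x_t,y_t)\in\mathcal A^2$, possibly at random, and observes
$$D_t=f_t(y_t)-f_t(x_t).$$
Its weak regret is
$$R_T^w=\mathbb E\sum_{t=1}^T\min\{f_t(x_t),f_t(y_t)\}-\inf_{a\in\mathcal A}\sum_{t=1}^Tf_t(a).$$

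Our upper bounds use only $D_t$. The following lower bounds hold even if both $f_t(x_t)$ and $f_t(y_t)$ are observed.

**Theorem 3.1.** *There are universal constants $c>0$ and $d_0$ such that, for $d\ge d_0$ and $n\ge4$, every learner has worst-case weak regret at least*

- *(a) $c\min\{T,d^2\}$ for linear losses on a suitable finite set in $\mathbb R^d$;*
- *(b) $c\min\{T,d^2/\log d\}$ for linear losses on a suitable convex body in $\mathbb R^d$;*
- *(c) $\frac12\min\{T,\lfloor n/4\rfloor\}$ for $n$ arms.*

Weaker feedback brings back the square-root rate.

**Proposition 3.2.** *If the learner observes only which probed action is better and the loss of that action, then its worst-case weak regret on three arms is $\Omega(\sqrt T)$.*

### 3.2 The Leader–Challenger Method

Consider linear losses and let $K$ be the convex hull of $\mathcal A$. Passing to the affine hull, we may assume that $K$ has nonempty interior. Fix a measurable *rounding rule* that maps each $u\in K$ to a random element of $\mathcal A$ with mean $u$. Such a rule exists by Carathéodory's theorem and measurable selection.

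A first attempt is to draw both probes from the same distribution. However, rarely drawn actions can then dominate the variance of the loss estimate while contributing almost nothing to the spread. Algorithm 1 therefore tilts the challenger towards actions that are far from the mean.

> **Algorithm 1: Leader–Challenger for linear losses**
>
> Set $\eta=1/(16d)$ and $\hat L_0=0$. For $t=1,\dots,T$:
>
> 1. Let $q_t$ be the density on $K$ proportional to $\exp(-\eta\langle\hat L_{t-1},u\rangle)$.
> 2. Let $p_t$ be the law of a rounded sample from $q_t$, with mean $\mu_t$ and covariance $\Sigma_t$.
> 3. Set $\omega_t(a)=\frac12+\frac1{2d}\|a-\mu_t\|^2_{\Sigma_t^{-1}}$.
> 4. Draw $x_t\sim p_t$ and, independently, $y_t\sim\omega_tp_t$. Observe $D_t$.
> 5. Set $\displaystyle\hat\ell_t=\frac{D_t\,\Sigma_t^{-1}(y_t-x_t)}{\omega_t(x_t)+\omega_t(y_t)}$ and $\hat L_t=\hat L_{t-1}+\hat\ell_t$.

The algorithm is well defined because $\Sigma_t\succeq\operatorname{Cov}(q_t)\succ0$ and $\mathbb E_{p_t}\omega_t=1$.

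#### 3.2.1 Near-optimality

**Theorem 3.3.** *For linear losses on any compact $\mathcal A\subset\mathbb R^d$, Algorithm 1 satisfies $R_T^w\le16d^2\log T+1$.*

For arms, a different regularizer removes the dependence on $T$. Let
$$B(p,q)=\sum_{i=1}^n\frac{(\sqrt{p_i}-\sqrt{q_i})^2}{\sqrt{q_i}}$$
be the Bregman divergence of $-2\sum_i\sqrt{p_i}$.

> **Algorithm 2: Leader–Challenger for arms**
>
> Set $\eta=1/(16\sqrt n)$ and let $p_1$ be uniform. For $t=1,\dots,T$:
>
> 1. Set $\pi_{t,i}=\frac12p_{t,i}+\frac12\sqrt{p_{t,i}}\big/\sum_j\sqrt{p_{t,j}}$.
> 2. Draw $x_t\sim p_t$ and, independently, $y_t\sim\pi_t$. Observe $D_t$.
> 3. Set $\hat\ell_t=(D_t/\pi_{t,y_t})\,e_{y_t}$.
> 4. Let $p_{t+1}$ minimize $\eta\langle\hat\ell_t,p\rangle+B(p,p_t)$ over the simplex.

**Theorem 3.4.** *For $n$ arms, Algorithm 2 satisfies $R_T^w\le32n$.*

#### 3.2.2 Convex Losses

**Theorem 3.5.** *There is a universal constant $C$ such that, for every convex body in $\mathbb R^d$ and every $T\ge2$, some learner satisfies*
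$$R_T^w\le C\,d^3\log^4(dT)$$
*for all sequences of convex losses with values in $[0,1]$.*

By minimax duality, it suffices to treat losses drawn from a known prior. The leader is then the greedy action for the posterior mean. Let $\Delta$ be its expected regret in the current round.

If some challenger earns an expected discount of $\Delta$, the round is free. Otherwise, the contrast with every nearly greedy action has second moment $O(\Delta)$. At this noise level, a change of order $\Delta/d$ in the mean contrast carries information of order $\Delta/d^2$, which is linear in $\Delta$. A geometric lemma supplies a challenger that exhibits such a change, up to logarithmic factors. The total information about the best action is $O(d\log(dT))$, which gives the theorem.

#### 3.2.3 Computational Aspects

The update in Algorithm 2 is a one-dimensional normalization problem. Algorithm 1 requires samples and the first two moments of $p_t$. For convex $\mathcal A$ no rounding is needed, and these are computations with a log-concave density. Theorem 3.3 assumes that they are exact. The learner in Theorem 3.5 is the solution of a zero-sum game, and we claim no bound on its running time.

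## 4 Related Work

The closest work is Bhaskara et al. (2023), who introduced the probing model and used the benefit of the better of two samples to offset the instability of an online learner. Di Gregorio et al. (2026) combine this effect with continuous exponential weights. With a probe in every round, they obtain $O(d\log T)$ regret for convex losses. These adversarial results use the entire loss function. Theorem 3.4 improves both bandit bounds quoted in the introduction, with fewer probes and no stochastic assumption.

Thune and Seldin (2018) estimate loss differences using a second, exploratory arm. Saad and Blanchard (2023) obtain constant regret for exp-concave losses by combining two experts. Algorithm 2 is a short step from these ideas and the regularizer of Audibert and Bubeck (2009). The linear and convex results are our main contributions.

Two-point bandit convex optimization was introduced by Agarwal et al. (2010), with the average of the two losses as the cost. For Lipschitz losses on a Euclidean ball, the optimal rate is $\sqrt{dT}$ (Duchi et al., 2015; Shamir, 2017). Logarithmic rates in that model require curvature.

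Weak regret originates in dueling bandits (Yue et al., 2012). For stochastic contextual duels, Bengs et al. (2022) pair a nearly greedy first arm with an exploring second arm and base their analysis on the contrast of the two feature vectors. We use the same division of roles.

Several tools in our proofs come from earlier work.

- The log-concavity of exponential weights was exploited for linear bandits by Ito et al. (2020). Our tilt is a form of leverage-score sampling (Drineas et al., 2006).
- Hiding the active coordinate in a lower bound goes back to Dani et al. (2007).
- The duality and information arguments follow Russo and Van Roy (2016), Bubeck et al. (2015) and Lattimore (2020). Bubeck and Sellke (2020) developed a scale-sensitive version.
- The convex minorant in Lemma D.3 is a variant of the surrogates of Bubeck et al. (2017) and Fokkema et al. (2024). The latter also use the extension by the Minkowski functional.

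## 5 Conclusion and Future Work

Keeping the better of two actions and observing their contrast reduces adversarial bandit regret from $\sqrt T$ to at most polylogarithmic growth, for arms, linear losses and convex losses.

Three questions remain. For convex losses, our bounds leave a gap between $d^2$ and $d^3$, and we have no efficient algorithm. For linear losses, we do not know whether the factor $\log T$ is needed. Finally, the optimal dependence on the number of probes, when more than two are allowed, is open.

---

## A List of Symbols

| Symbol | Meaning |
|---|---|
| $\mathcal A$, $K$ | action set and its convex hull |
| $x_t$, $y_t$, $D_t$ | leader, challenger and observed contrast |
| $R_T^w$ | weak regret |
| $V(f,p)$ | spread of $f$ under $p$ |
| $K'$ | the shrunken body $(1-1/T)K$ in Appendix D |
| $Z$ | three-valued randomized rounding of a contrast |
| $\Lambda,\lambda,\kappa$ | parameters defined in (5) |

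## B Lower Bounds: Proofs of Theorem 3.1 and Proposition 3.2

We draw the losses at random and bound the average weak regret from below. After conditioning on the learner's internal randomness, we may assume that the learner is deterministic.

### B.1 Proof of Theorem 3.1

**Common construction for (a) and (b).** Let $m=\lfloor d/8\rfloor$. An action is an $m\times8$ matrix whose rows are probability vectors. In (a), only matrices with entries in $\{0,1\}$ are allowed. In (b), all such matrices are allowed. They form a convex body of dimension $7m$, which we pad with coordinates that do not affect the loss.

Draw $\theta$ uniformly from $[8]^m$, and let $a^\theta$ be the action with $a^\theta_{i,\theta_i}=1$ for all $i$. Independently in each round, draw a hidden row $i_t$ uniformly from $[m]$. With probability $1/2$ set $j_t=\theta_{i_t}$, and otherwise draw $j_t$ uniformly from $[8]$. The loss $f_t$, specified below, depends on $\theta$ only through $(i_t,j_t)$.

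For a fixed pair of probes, let $p_{ij}$ be the density of the two observed losses given $(i_t,j_t)=(i,j)$, with respect to a common dominating measure. Suppose that, for all pairs of probes,
$$\int\max_{i,j}p_{ij}\le\mathcal L .$$
We use these losses for $T_0=\min\{T,\lfloor m^2/(32\mathcal L)\rfloor\}$ rounds and zero losses afterwards. We claim that

$$\mathbb E\sum_{t\le T_0}\Big(a^\theta_{i_tj_t}-\max\{(x_t)_{i_tj_t},(y_t)_{i_tj_t}\}\Big)\ge\frac3{16}T_0.\tag{3}$$

Let $P_\theta$ be the law of the observations. Let $Q_{\theta,i}$ be the law in the modified process where $j_t$ is uniform whenever $i_t=i$. This law does not depend on $\theta_i$.

Write $\bar p_i=\frac18\sum_jp_{ij}$. The one-round densities under $P_\theta$ and $Q_{\theta,i}$ differ by $(p_{i\theta_i}-\bar p_i)/(2m)$, and both are at least $\frac1{2m}\sum_l\bar p_l$. Moreover,
$$(p_{i\theta_i}-\bar p_i)^2\le\big(\max_jp_{ij}\big)^2\le8\,\bar p_i\max_{l,j}p_{lj}.$$
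Hence the one-round $\chi^2$-divergences sum over $i$ to at most $4\mathcal L/m$. Since $\mathrm{KL}\le\chi^2$, the chain rule gives
$$\sum_i\mathrm{KL}(P_\theta\|Q_{\theta,i})\le4\mathcal LT_0/m.$$
By the inequalities of Pinsker and Jensen, the total variation distance between $P_\theta$ and $Q_{\theta,i}$, averaged over $i$, is at most $\sqrt{2\mathcal LT_0}/m\le1/4$.

Let
$$H_i=\frac1{T_0}\sum_{t\le T_0}\max\{(x_t)_{i\theta_i},(y_t)_{i\theta_i}\}\in[0,1].$$
Under $Q_{\theta,i}$, the mean of $H_i$ averaged over $\theta_i$ is at most $2/8$. Under the true law, therefore, $\frac1m\sum_i\mathbb EH_i\le1/2$. The maximum in (3) thus has average expectation at most $\frac12\cdot\frac12+\frac12\cdot\frac28=\frac38$. Since $\mathbb Ea^\theta_{i_tj_t}=9/16$, claim (3) follows.

**Part (a).** Set $f_t(a)=1-a_{i_tj_t}$. There are at most four possible observations, so $\mathcal L=4$ is valid. The left side of (3) is the weak regret against $a^\theta$.

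**Part (b).** With continuous actions, the learner could encode row indices in its probes. We prevent this by setting
$$f_t(a)=C_t-\tfrac14U_t\,a_{i_tj_t}+\langle\Xi_t,a\rangle .$$
Here $C_t$ is uniform on $[1/2,3/4]$, $U_t$ is uniform on $[0,1]$, and the entries of $\Xi_t$ are uniform on $[-b,b]$ with $b=1/(128m)$. All these variables are independent. Since $|\langle\Xi_t,a\rangle|\le1/128$, the losses lie in $[0,1]$. By (3), the weak regret against $a^\theta$ is at least
$$\Big(\frac18\cdot\frac3{16}-\frac1{128}\Big)T_0=\frac{T_0}{64}.$$

It remains to show that $\mathcal L=O(\log m)$ is valid. The observation is equivalent to $(f_t(x),D_t)$. The contrast does not involve $C_t$. Given all other variables, $f_t(x)$ has density at most $4$ on $[0,1]$. If $z=y-x$ is zero, this already gives the bound $4$.

Otherwise let $\zeta=\|z\|_\infty$. Condition on all entries of $\Xi_t$ except one at which $|z|$ equals $\zeta$. A bound that holds for each value of these entries suffices, because a maximum of averages is at most the average of the maxima. Up to a shift that does not depend on $(i,j)$, the contrast is $-U_tz_{ij}/4$ plus a uniform variable on $[-b\zeta,b\zeta]$.

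Its density at $r$ is at most $1/(2b\zeta)$ and vanishes for $|r|>\zeta$. For $|r|\ge2b\zeta$, the density can be positive only if $|z_{ij}|/4\ge|r|/2$, in which case it is at most $4/|z_{ij}|\le2/|r|$. Integrating these bounds shows that $\mathcal L=4(2+4\log(64m))$ is valid.

**Part (c).** Give one uniformly random arm loss $0$ in all rounds, and all other arms loss $1$. The probability that the good arm is probed in the first $t$ rounds is at most $2t/n$. Each round $t\le n/4$ therefore contributes at least $1/2$, and no round contributes a negative amount. ∎

### B.2 Proof of Proposition 3.2

Let $\varepsilon=1/(12\pi\sqrt T)$. In each round, independently draw a uniform bijection $r_t:[3]\to\{0,1,2\}$ and a variable $U_t$ with density $p(u)=4\cos^2(2\pi u)$ on $[-1/4,1/4]$. In instance $a\in[3]$, set
$$f_t(i)=\tfrac12+U_t+\tfrac{\varepsilon}{100}r_t(i)-\varepsilon\,\mathbf 1\{i=a,\ r_t(a)=0\}.$$
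The null instance omits the last term. In every instance, the arms are ordered by $r_t$. We may reveal $r_t$ after the probes have been chosen.

Given the past and $r_t$, the winner's loss in instance $a$ is a shift by $0$ or $\varepsilon$ of that in the null instance. Since $\int((\sqrt p)')^2=4\pi^2$, the conditional Hellinger affinity is at least $1-2\pi^2\varepsilon^2$. The affinity of the full histories is therefore at least $1-2\pi^2\varepsilon^2T$, and their total variation distance is at most $2\pi\varepsilon\sqrt T=1/6$.

In the null instance, some arm $a$ is left unprobed in at least $T/3$ rounds in expectation. In instance $a$, it is thus left unprobed in at least $T/6$ rounds in expectation. Every round has weak regret at least $-\varepsilon/50$ against $a$, and leaving $a$ unprobed adds $\varepsilon/3$ in expectation. The total is at least $\varepsilon T(1/18-1/50)=\Omega(\sqrt T)$. ∎

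## C Proofs of Regret Upper Bounds for Linear Losses and Arms

Throughout this section, $V_t=V(f_t,p_t)$ and $\mathbb E_t$ denotes expectation given the past.

### C.1 Proof of Theorem 3.3

Write $f_t(a)=c_t+\langle\ell_t,a\rangle$. This function maps $K$ into $[0,1]$.

**The estimator.** For every symmetric function $h$, exchanging the two arguments gives

$$\mathbb E_t\frac{h(x_t,y_t)}{\omega_t(x_t)+\omega_t(y_t)}=\mathbb E_{x,y\sim p_t}\frac{\omega_t(y)\,h(x,y)}{\omega_t(x)+\omega_t(y)}=\frac12\,\mathbb E_{x,y\sim p_t}h(x,y).\tag{4}$$

Taking $h(x,y)=\Sigma_t^{-1}(y-x)(y-x)^\top\ell_t$ shows that $\mathbb E_t\hat\ell_t=\ell_t$. Next,
$$\|y-x\|^2_{\Sigma_t^{-1}}\le2\|x-\mu_t\|^2_{\Sigma_t^{-1}}+2\|y-\mu_t\|^2_{\Sigma_t^{-1}}\le4d\big(\omega_t(x)+\omega_t(y)\big).$$
Since $\omega_t\ge1/2$ and $|D_t|\le1$, it follows that
$$\|\hat\ell_t\|_{\Sigma_t}^2\le\frac{4d\,|D_t|}{\omega_t(x_t)+\omega_t(y_t)}\le4d.$$
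Applying (4) to the middle term gives $\mathbb E_t\|\hat\ell_t\|^2_{\Sigma_t}\le2dV_t$.

If $\hat L_{t-1}$ is bounded, then $\operatorname{Cov}(q_t)$ is bounded away from singularity. By induction, each $\hat\ell_t$ is therefore a bounded random vector, and all expectations below exist.

**The potential.** A centered real log-concave variable $X$ with variance $s^2$ satisfies $\mathbb P(|X|>rs)\le e^{1-r}$ for all $r\ge0$ (Lovász and Vempala, 2007). Hence $\mathbb E|X|^k\le e\,k!\,s^k$. For $s\le1/8$, this gives
$$\mathbb Ee^X\le1+\frac{s^2}2+\frac{e\,s^3}{1-s}\le e^{s^2}.$$
We apply this to $X=-\eta\langle\hat\ell_t,u-\mu_t\rangle$ with $u\sim q_t$. Rounding preserves the mean, so $X$ is centered. Its standard deviation is at most $\eta\|\hat\ell_t\|_{\Sigma_t}\le2\eta\sqrt d\le1/8$.

Let $W_t$ be the average of $\exp(-\eta\langle\hat L_t,u\rangle)$ over $u\in K$. Then $W_0=1$ and
$$\log(W_t/W_{t-1})\le-\eta\langle\hat\ell_t,\mu_t\rangle+\eta^2\|\hat\ell_t\|^2_{\Sigma_t}.$$

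Fix $a\in\mathcal A$, and let $a'$ be the centroid of $(1-1/T)a+K/T$. Restricting the average to this set and applying Jensen's inequality gives $\log W_T\ge-d\log T-\eta\langle\hat L_T,a'\rangle$. Also, $f_t(a')\le f_t(a)+1/T$. Summing over $t$ and taking expectations,
$$\mathbb E\sum_t\big(f_t(\mu_t)-f_t(a)\big)\le1+\frac{d\log T}\eta+2\eta d\,\mathbb E\sum_tV_t .$$
Since $2\eta d=1/8$, the discount in (2) cancels the last term. ∎

### C.2 Proof of Theorem 3.4

The iterates lie in the relative interior of the simplex. For each arm $a$, the optimality condition for $p_{t+1}$ gives
$$\eta\langle\hat\ell_t,p_t-e_a\rangle\le B(e_a,p_t)-B(e_a,p_{t+1})+\sup_{p\ge0}\big\{\eta\langle\hat\ell_t,p_t-p\rangle-B(p,p_t)\big\}.$$

Only the coordinate $y=y_t$ contributes to the supremum. Put $b=\eta\sqrt{p_{t,y}}\,\hat\ell_{t,y}$. Since $\pi_{t,y}\ge\sqrt{p_{t,y}}/(2\sqrt n)$, we have $|b|\le1/8$. With $p_y=v^2p_{t,y}$, the supremum equals
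$$\sqrt{p_{t,y}}\,\sup_{v\ge0}\{b(1-v^2)-(v-1)^2\}=\sqrt{p_{t,y}}\,\frac{b^2}{1+b}\le\frac{2\eta^2p_{t,y}^{3/2}D_t^2}{\pi_{t,y}^2}.$$
Its conditional expectation is at most
$$4\eta^2\sqrt n\sum_{x,y}p_{t,x}p_{t,y}\big(f_t(y)-f_t(x)\big)^2\le\frac{\eta V_t}4.$$

Finally, $\mathbb E_t\hat\ell_{t,i}=f_t(i)-\langle p_t,f_t\rangle$ and $B(e_a,p_1)\le2\sqrt n$. Therefore
$$\mathbb E\sum_t\big(\langle p_t,f_t\rangle-f_t(a)\big)\le32n+\tfrac14\,\mathbb E\sum_tV_t,$$
and (2) completes the proof. ∎

## D Proof of the Regret Upper Bound for Convex Losses

The problem is invariant under invertible affine maps. By John's theorem, we may assume that the action set $K$ satisfies $\mathcal B\subseteq K\subseteq d\mathcal B$. Let $K'=(1-1/T)K$, and let $\mathcal F$ be the set of convex functions $K\to[0,1]$. Define

$$\Lambda=20+4\log(dT),\qquad\lambda=\frac1{1024\,d\Lambda},\qquad\kappa=\frac\lambda{80}.\tag{5}$$

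Note that $e^\Lambda\ge10^7d^3T^2\Lambda$.

The learner probes only points of $K'$. It replaces each contrast $D$ by a signal $Z$, which equals $\operatorname{sign}(D)$ with probability $|D|$ and is zero otherwise. Thus $\mathbb E[Z\mid D]=D$ and $\mathbb E[Z^2\mid D]=|D|$.

### D.1 Proof of Theorem 3.5

We use the following one-round statement, which is proved in Section D.3.

**Theorem D.1.** *Let $(f,a^\star)$ be a finitely supported random element of $\mathcal F\times K'$. There are deterministic $x,y\in K'$ whose signal $Z$ satisfies*
$$\mathbb E\big[\min\{f(x),f(y)\}-f(a^\star)\big]\le\frac2T+\Gamma\,I(a^\star;Z),\qquad\Gamma=\frac{40\log T}{\kappa^2}.$$

**Discretizing the comparator.** For $f\in\mathcal F$ and $a\in K$, convexity gives $f((1-1/T)a)\le f(a)+1/T$. Since $K'+\mathcal B/T\subseteq K$, each $f\in\mathcal F$ is $T$-Lipschitz on $K'$. Let $\mathcal N\subset K'$ be a $T^{-2}$-net with $|\mathcal N|\le(3dT^2)^d$. Restricting the comparator to $\mathcal N$ reduces the weak regret by at most $2$. We work with this restricted regret from now on.

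**Discretizing the adversary.** By the Arzelà–Ascoli theorem, some finite $\mathcal F_0\subset\mathcal F$ approximates every member of $\mathcal F$ within $\delta=1/(4T^2)$, uniformly on $K'$.

A pure strategy maps past signals to a pair of probes. If each loss is replaced by its approximation, the law of the signal sequence changes by at most $2\delta T$ in total variation. The regret of any strategy therefore changes by at most $2\delta T^2+2\delta T\le1$.

The adversary now has the finite strategy set $\mathcal F_0^T$, and payoffs are bounded. By the minimax theorem, it suffices to give a good pure strategy for each prior on $\mathcal F_0^T$.

**The Bayesian strategy.** Fix a prior, and let $a^\star$ minimize $\sum_tf_t$ over $\mathcal N$, with fixed tie-breaking. In round $t$, apply Theorem D.1 to the conditional law of $(f_t,a^\star)$ given $Z_1,\dots,Z_{t-1}$. By the chain rule, the Bayesian weak regret is at most
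$$2+\Gamma\sum_tI(a^\star;Z_t\mid Z_1,\dots,Z_{t-1})\le2+\Gamma\log|\mathcal N|.$$
Since $\Gamma=O(d^2\log^3(dT))$, this is $O(d^3\log^4(dT))$. ∎

### D.2 Technical Lemmas

The first lemma compares expectations under nearby Gaussian measures.

**Lemma D.2.** *Let $\xi$ be standard Gaussian in $\mathbb R^k$. Let either $\xi'=\xi+v$ with $\|v\|^2\le1/(8\Lambda)$, or $\xi'=r\xi$ with $r\ge1$ and $r^2-1\le1/(5k\Lambda)$. Then every measurable $N\ge0$ satisfies*
$$\mathbb EN(\xi')\le e\,\mathbb EN(\xi)+e^{-\Lambda}\sqrt{\mathbb EN(\xi')^2}.$$

*Proof.* Consider the log-likelihood ratio of the law of $\xi'$ to that of $\xi$, evaluated at $\xi'$.

In the first case, it equals $\langle v,\xi\rangle+\|v\|^2/2$. It exceeds $1$ with probability at most $\exp(-4\Lambda(15/16)^2)\le e^{-2\Lambda}$.

In the second case, it is at most $\|\xi\|^2/(10k\Lambda)$. Since $\mathbb Ee^{\|\xi\|^2/4}=2^{k/2}$, it exceeds $1$ with probability at most $2^{k/2}e^{-5k\Lambda/2}\le e^{-2\Lambda}$.

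Change measure on the event that the log-likelihood ratio is at most $1$, and apply Cauchy–Schwarz on its complement. ∎

Let $\mathcal H$ be the set of convex $h:K\to[-1,1]$ with $\sup h-\inf h\le1$. The next lemma provides a single distribution that detects every convex function whose minimum is substantially below that of a given one.

**Lemma D.3.** *Let $g\in\mathcal H$ satisfy $\min_{K'}g=0$, and let $\varepsilon\in[1/T,1]$. There is a random point $Y\in K'$ with $\mathbb Eg(Y)\le\varepsilon$ such that*
$$\mathbb E|h(Y)-g(Y)|\ge\kappa\varepsilon\qquad\text{for all }h\in\mathcal H\text{ with }\min_{K'}h\le-\varepsilon .$$

*Proof.* **Step 1: Extension to $\mathbb R^d$.** Let $\rho(y)=\min\{r\ge1:y\in rK'\}$. Then $\|y\|/d\le\rho(y)\le1+2\|y\|$. With $M=16T/\lambda$, define for $h\in\mathcal H$
$$\tilde h(y)=\rho(y)\,h\big(y/\rho(y)\big)+M\big(\rho(y)-1\big).$$
This function agrees with $h$ on $K'$, and we claim that it is convex.

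The map $(y,r)\mapsto rh(y/r)+M(r-1)$ is jointly convex on the convex set $\{r\ge\rho(y)\}$. For $z\in K'$ we have $z+z/(T-1)\in K$, so every subgradient $w$ of $h$ at $z$ satisfies $\langle w,z\rangle\le T-1$. The slope of the map in $r$ is therefore at least $-1-(T-1)+M\ge0$. Thus $\tilde h$ is the minimum of this map over $r$, and it is convex.

The function $\tilde g$ has minimum zero and satisfies $M(\rho-1)\le\tilde g\le(M+1)\rho$. By convexity and this linear growth bound, it is $4M$-Lipschitz.

**Step 2: Fitting a Gaussian.** Put $s=\varepsilon/(10d)$, and let $\xi$ be standard Gaussian in $\mathbb R^d$. Minimize
$$\mathbb E\,\tilde g(\mu+S\xi)-s\log\det S$$
over $\mu\in\mathbb R^d$ and matrices $S$ with $\det S>0$. By Jensen's inequality and symmetry,

$$\mathbb E\|\mu+S\xi\|\ge\max\big\{\|\mu\|,\sqrt{2/\pi}\,\|S\|_{\rm op}\big\}.\tag{6}$$

The objective thus tends to infinity when $\|\mu\|+\|S\|_{\rm op}\to\infty$ or $\det S\to0$, so a minimizer exists. Fix one, and set $G(z)=\tilde g(\mu+Sz)$. The function $G$ is Lipschitz and differentiable almost everywhere, so we may differentiate under the expectation. The first-order conditions are

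$$\mathbb E\nabla G(\xi)=0,\qquad\mathbb E\big[\nabla G(\xi)\xi^\top\big]=s\,\mathrm{Id}.\tag{7}$$

If $z_0$ is a zero of $G$, convexity gives

$$0\le\mathbb EG(\xi)\le\mathbb E\langle\nabla G(\xi),\xi-z_0\rangle=sd.\tag{8}$$

Let $X=\mu+S\xi$ and $Y=X/\rho(X)$. By (8),

$$\mathbb Eg(Y)\le sd\le\varepsilon,\qquad\mathbb E[\rho(X)-1]\le sd/M.\tag{9}$$

In particular, $\mathbb E\|X\|\le2d$. By (6), $\|\mu\|\le2d$ and $\|S\|_{\rm op}\le3d$, so $G$ is $L$-Lipschitz with $L=12Md$. The choice of $\Lambda$ and the bound $s\ge1/(10dT)$ give

$$Le^{-\Lambda}\le s/5,\qquad34d^2e^{-\Lambda}\le\lambda sd/4.\tag{10}$$

**Step 3: Shifts increase the mean.** Let $F(v)=\mathbb EG(\xi+v)$. This function is smooth and convex, and it is minimized at zero by (7). Put $t_0=1/(4\sqrt\Lambda)$. We show that

$$F(v)\ge F(0)+\frac s{128\Lambda}=F(0)+8\lambda sd\qquad\text{whenever }\|v\|=t_0.\tag{11}$$

Fix a unit vector $u$, and let $\varphi(t)=F(tu)$. Write $\xi=\xi_\perp+\zeta u$ with $\xi_\perp\perp u$, and let $\zeta'$ be an independent copy of $\zeta$. Define
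$$N(w,r,r')=\tfrac12(r-r')\big(\partial_uG(w+ru)-\partial_uG(w+r'u)\big),$$
where $\partial_u$ is the right directional derivative. Convexity and the Lipschitz bound give $0\le N\le L|r-r'|$. Differentiating the Gaussian density,
$$\varphi''(t)=\mathbb E\big[\zeta\,\partial_uG(\xi+tu)\big]=\mathbb EN(\xi_\perp,\zeta+t,\zeta'+t).$$
By (7), $\varphi'(0)=0$ and $\varphi''(0)=s$.

For $0\le t\le t_0$, apply Lemma D.2 in dimension $d+1$ to $N(\cdot+(0,t,t))$ with shift $-(0,t,t)$. This gives $s\le e\varphi''(t)+\sqrt2Le^{-\Lambda}$. By (10), $\varphi''(t)\ge s/4$. Integrating twice proves (11).

**Step 4: Dilation increases the mean only slightly.** Put $\tau=1/(1-\lambda)$, so that $\tau^2-1\le3\lambda\le1/(5d\Lambda)$. Let $w_0$ be a subgradient of $G$ at zero, and now let $N(z)=\langle\nabla G(z)-w_0,z\rangle$. Then $0\le N(z)\le2L\|z\|$, and $\mathbb EN(\xi)=sd$ by (7). For $1\le r\le\tau$, Lemma D.2 and (10) give
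$$\frac{\mathrm d}{\mathrm dr}\mathbb EG(r\xi)=\frac{\mathbb EN(r\xi)}r\le e\,sd+2L\sqrt d\,e^{-\Lambda}\le4sd.$$
Since $(1-\lambda)(\tau-1)=\lambda$, we obtain

$$(1-\lambda)\,\mathbb EG(\tau\xi)\le(1-\lambda)F(0)+4\lambda sd.\tag{12}$$

**Step 5: A lower bound on convex functions.** For $b\in\mathbb R^d$, define the linear functional
$$\Phi_b(H)=\frac1\lambda\Big(\mathbb EH(\xi+\lambda b)-(1-\lambda)\,\mathbb EH(\tau\xi)\Big).$$
Since $\xi+\lambda b=(1-\lambda)\tau\xi+\lambda b$, every convex $H$ of linear growth satisfies $H(b)\ge\Phi_b(H)$. Let $R=t_0/\lambda$. By (11) and (12),

$$\Phi_b(G)\ge F(0)-4sd\quad\text{for all }b,\qquad\Phi_b(G)\ge F(0)+4sd\quad\text{for }\|b\|=R.\tag{13}$$

**Step 6: Conclusion.** Let $h\in\mathcal H$ satisfy $\min_{K'}h\le-\varepsilon$. Put $H(z)=\tilde h(\mu+Sz)$ and
$$m_0=\mathbb E|H(\xi)-G(\xi)|.$$
Suppose, for a contradiction, that $m_0\le\lambda sd/4$.

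We have $|H(z)-G(z)|\le2\rho(\mu+Sz)\le10d+12d\|z\|$. The root mean square of this difference is therefore at most $34d^2$, both at $z=\tau\xi$ and at $z=\xi+\lambda b$ with $\|b\|\le R$. Lemma D.2 and (10) yield
$$|\Phi_b(H)-\Phi_b(G)|\le\frac2\lambda\big(e\,m_0+34d^2e^{-\Lambda}\big)\le2sd\qquad\text{for }\|b\|\le R.$$

By (13) and $F(0)\ge0$, it follows that $H\ge-6sd$ on the ball of radius $R$, and that $H\ge F(0)+2sd$ on its boundary. On the other hand,
$$H(0)\le\mathbb EH(\xi)\le F(0)+m_0<F(0)+2sd.$$
By convexity along rays, $H\ge F(0)+2sd$ outside the ball as well. Thus $\inf H\ge-6sd>-\varepsilon$, which contradicts the assumption on $h$.

Hence $m_0>\lambda sd/4$. Finally,
$$|H(\xi)-G(\xi)|=\rho(X)\,|h(Y)-g(Y)|\le|h(Y)-g(Y)|+2(\rho(X)-1).$$
Taking expectations and using (9),
$$\mathbb E|h(Y)-g(Y)|\ge\frac{\lambda sd}4-\frac{2sd}M\ge\frac{\lambda sd}8=\kappa\varepsilon.\qquad∎$$

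### D.3 Proof of Theorem D.1

Let the leader $x$ minimize $\mathbb Ef$ over $K'$. For $a$ in the support of $a^\star$, define
$$g(y)=\mathbb E[f(y)-f(x)],\qquad h_a(y)=\mathbb E[f(y)-f(x)\mid a^\star=a].$$
These functions belong to $\mathcal H$, and $\min_{K'}g=0$. Put $\delta_a=-h_a(a)\le1$ and $\Delta=\mathbb E\delta_{a^\star}$. By (1), the expected weak regret of $(x,y)$ is
$$\Delta-\mathbb E\big(f(x)-f(y)\big)_+\le\Delta .$$

If $\Delta\le2/T$, or if some $y\in K'$ has $\mathbb E(f(x)-f(y))_+\ge\Delta$, the theorem holds. Assume that neither is the case. Then every $y\in K'$ satisfies

$$\sigma(y):=\mathbb E|f(y)-f(x)|=g(y)+2\,\mathbb E\big(f(x)-f(y)\big)_+\le g(y)+2\Delta.\tag{14}$$

**Choosing a scale.** We have
$$\Delta\le\frac\Delta2+\int_{\Delta/2}^1\mathbb P(\delta_{a^\star}\ge\varepsilon)\,\mathrm d\varepsilon$$
and $\log(2/\Delta)\le\log T$. Hence some $\varepsilon\in[\Delta/2,1]\subseteq[1/T,1]$ satisfies

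$$\varepsilon\,\mathbb P(\delta_{a^\star}\ge\varepsilon)\ge\frac\Delta{2\log T}.\tag{15}$$

Let $Y$ be given by Lemma D.3 for $g$ and $\varepsilon$. By (14), $\mathbb E\sigma(Y)\le5\varepsilon$.

**Bounding the information.** For the pair $(x,y)$, let $Q_y$ be the law of $Z$, and let $P_{a,y}$ be its law given $a^\star=a$. Their means are $g(y)$ and $h_a(y)$, and the second moment of $Q_y$ is $\sigma(y)$.

For $|\gamma|\le1$, the inequality $e^r\le1+r+r^2$ on $[-1,1]$ gives
$$\log\mathbb E_{Q_y}e^{\gamma Z}\le\gamma g(y)+\gamma^2\sigma(y).$$
Applying the Donsker–Varadhan inequality with both signs of $\gamma$, we obtain for $0\le\gamma\le1$
$$\mathrm{KL}(P_{a,y}\|Q_y)\ge\gamma\,|h_a(y)-g(y)|-\gamma^2\sigma(y).$$

If $\delta_a\ge\varepsilon$, then $\min_{K'}h_a\le-\varepsilon$, so Lemma D.3 applies to $h_a$. With $\gamma=\kappa/10$,
$$\mathbb E_Y\,\mathrm{KL}(P_{a,Y}\|Q_Y)\ge\gamma\kappa\varepsilon-5\gamma^2\varepsilon=\frac{\kappa^2\varepsilon}{20}.$$
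For all other $a$, the divergence is nonnegative. Averaging over $a^\star$ and using (15),
$$\mathbb E_Y\sum_a\mathbb P(a^\star=a)\,\mathrm{KL}(P_{a,Y}\|Q_Y)\ge\frac{\kappa^2\Delta}{40\log T}=\frac\Delta\Gamma .$$

For fixed $Y=y$, the inner sum equals $I(a^\star;Z)$. Some challenger $y\in K'$ therefore has $I(a^\star;Z)\ge\Delta/\Gamma$. The expected weak regret of the pair $(x,y)$ is at most $\Delta\le\Gamma\,I(a^\star;Z)$. ∎
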